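# CONDITIONAL QUANTILES FROM INCOMPLETE GAUSSIAN CURVES: A MINIMAX EXPONENT SET BY COVARIANCE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Chen and Müller (2012) predict the distribution of an adult outcome from the part of a growth curve seen up to a given age. We determine how accurately this can be done in a Gaussian linear model with completely observed training curves. The unknown covariance lies within relative distance $\rho\in(0,1)$ of a periodic reference covariance whose eigenvalues decay like $k^{-a}$, $a\ge2$. If the new curve is complete, the minimax squared error has the familiar order $n^{-a/(a+1)}$ for every $\rho$. If any fixed final segment is missing, we prove that the exponent becomes
$$\min\Big\{\frac a{a+1},\ \frac2\pi\arccos\rho\Big\},$$
both for conditional quantiles and for the conditional distribution function in the supremum norm. The bounds match up to constants, except for a logarithmic gap when the two exponents coincide. We also construct a law at which the method of Chen and Müller, with true principal components and any deterministic truncation, is polynomially slower than the minimax rate.

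**KEY WORDS:** Conditional Distribution Function, Functional Principal Components, Minimax Lower Bound, Partially Observed Curves, Time-Varying Regression.

## 1. Introduction

A growth assessment is made before growth has ended. The reference sample may have been followed to adulthood, but the child under examination has been seen only up to some age $s$. Chen and Müller (2012), building on Müller and Zhang (2005), treat this situation in their time-varying model (4). They regress the indicators $I(Y\le y)$ of an outcome on the leading functional principal components (FPCs) of the history $X_{[0,s]}$, and invert the fit to obtain quantiles. Their theorem gives consistency for a suitable truncation sequence. We ask what rate is possible, for their method or any other.

For complete curves, optimal rates are known in linear regression (Hall and Horowitz, 2007; Cai and Yuan, 2012), generalized linear regression (Dou *et al.*, 2012) and quantile regression (Kato, 2012). Yan and Yao (2026) treat discretely sampled curves. In this theory the exponents are determined by smoothness and by the decay of the eigenvalues. The constants in a bound such as $ck^{-a}\le\lambda_k\le Ck^{-a}$ affect only the constant in the risk.

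To apply that theory at age $s$, one must assume that the slope at age $s$ is smooth. But this slope is already determined by the model for the complete curve. Kneip and Liebl (2020), in work that follows Kraus (2015) and is the closest to ours, show that the best predictor from a curve fragment need not have a square integrable slope. They obtain upper bounds for FPC estimators of it. Estimation of Gaussian covariances for prediction and related tasks has also been studied under pseudodifferential structure (Harbrecht *et al.*, 2021) and under locality of the precision operator (Chen and Sanz-Alonso, 2024).

We make assumptions only on the complete curve, without either kind of structure, and derive the exact worst-case regularity of the predictor at age $s$. It depends on the *constant* $\rho$ that bounds the covariance, and so does the minimax exponent. The exponent tends to zero as $\rho\to1$, however large $a$ is, and even if the distribution of $Y$ given the complete curve is known. To our knowledge this phenomenon is new in functional regression.

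The analysis has classical antecedents. Regularity governed by ellipticity constants goes back to Meyers (1963). Our exponent also appears as the sharp Hölder exponent of Piccinini and Spagnolo (1972) for isotropic elliptic equations in the plane. The mechanism is related to the angle between past and future (Helson and Szegő, 1960) and to norms of singular integrals with power weights (Gohberg and Krupnik, 1992). Testing an equation with a fractional power of a one-sided operator is in the spirit of Kato (1961).

Section 2 describes the model and Section 3 an estimator. Section 4 constructs the extremal law. The rates are stated in Section 5 and discussed in Section 6. The remaining proofs are in the Appendix.

## 2. Modeling Conditional Distributions Given Part of a Curve

We identify the endpoints of $[0,1]$, and write $\omega_j=2\pi j$, $m_j=(1+\omega_j^2)^{1/2}$ and $f_j=\int f(t)e^{-i\omega_jt}dt$ for $j\in\mathbb Z$. Fix $a\ge2$, and define the reference covariance operator by $(G_0f)_j=m_j^{-a}f_j$. Its eigenfunctions are trigonometric, as in the simulations of Chen and Müller (2012). For $0<\rho<1$, let $\mathcal P$ be the class of laws of $(X,Y)$ that satisfy two conditions.

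**(C.1)** $X$ is a centered Gaussian element of $L^2[0,1]$, and its covariance operator $G$ satisfies $\|(G-G_0)f\|_2\le\rho\|G_0f\|_2$ for all $f\in L^2$.

This is the usual relative bound of perturbation theory. It places each ordered eigenvalue within a factor $1\pm\rho$ of its reference value. It requires neither stationarity nor known eigenfunctions.

**(C.2)** $Y=\int\beta X+\varepsilon$, where $\|\beta\|_2\le1$ and $\varepsilon\sim N(0,1)$ is independent of $X$.

Thus $F(y\mid X)=\Phi(y-\int\beta X)$, which is model (1) of Chen and Müller with the probit link.

Let $\mathcal H$ be the completion of $L^2$ for the inner product $\langle f,g\rangle=\int fG_0g$, with norm $\|f\|^2=\sum m_j^{-a}|f_j|^2$. Operator norms, adjoints and tensor products refer to $\mathcal H$ unless stated otherwise. Taking $L^2$ adjoints in (C.1) shows that it is equivalent to
$$G=G_0K,\quad K=I+S,\quad S\text{ symmetric for }\langle\cdot,\cdot\rangle,\quad \|Sf\|_2\le\rho\|f\|_2. \tag{1}$$
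Lemma 1 below gives $\|S\|\le\rho$. Hence $X(f)=\int fX$ extends in mean square to $f\in\mathcal H$, with $\operatorname{cov}\{X(f),X(g)\}=\langle f,Kg\rangle$.

Fix an age $s\in(0,1]$. Let $\mathcal H_s$ be the closure of $L^2[0,s]$ in $\mathcal H$, and let $\Pi$ be the orthogonal projection onto it. There is a unique $\gamma\in\mathcal H_s$ with
$$\Pi K(\gamma-\beta)=0, \tag{2}$$
and $\|\gamma\|\le2/(1-\rho)$. Gaussian conditioning gives the conditional distribution function and quantiles
$$F(y\mid X_{[0,s]})=\Phi\Big(\frac{y-X(\gamma)}\sigma\Big),\qquad Q(\alpha)=X(\gamma)+\sigma\Phi^{-1}(\alpha), \tag{3}$$
where $\sigma^2=EY^2-\langle K\beta,\gamma\rangle\in[1,3]$. Expanding $X(\gamma)$ in the FPCs of $X_{[0,s]}$ yields the time-varying model of Chen and Müller, with a series that converges in mean square.

The data are $n$ independent complete pairs $(X_i,Y_i)$. For fixed $\alpha\in(0,1)$ we consider the two risks
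$$E\sup_y|\hat F(y\mid X_{[0,s]})-F(y\mid X_{[0,s]})|^2,\qquad E\{\hat Q(\alpha)-Q(\alpha)\}^2. \tag{4}$$
The expectation covers the sample and an independent new curve $X$. Throughout,
$$\theta=\frac2\pi\arccos\rho,\qquad\kappa=\frac a{a+1}.$$
Positive constants $c,C$ may depend on $a,\rho,s,\alpha$. For $s<1$ we put $\delta=\min(s,1-s)/3$.

## 3. Estimating the Model Components

We solve an empirical version of (2), in which the covariance between two frequency bands is estimated only where its possible size exceeds the sampling error. Related multilevel truncations are used by Harbrecht *et al.* (2021) and Jin *et al.* (2023).

For $k\ge0$, let $\Delta_k$ project onto the frequencies with $2^k\le|j|+1<2^{k+1}$, and put $Z_{ik}=G_0^{-1}\Delta_kX_i$. Then $E(Z_{ik}\otimes Z_{il})=\Delta_kK\Delta_l$ and $E(Y_iZ_{ik})=\Delta_kK\beta$. For a sufficiently large constant $L=L(a,\rho)$, define
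$$\mathcal A=\{(k,l):2^{\max(k,l)}/n\le\min(2^{-L},2^{-a|k-l|})\},$$
$$\hat S=\sum_{(k,l)\in\mathcal A}\Big(\frac1n\sum_{i=1}^nZ_{ik}\otimes Z_{il}-\Delta_k\Delta_l\Big),\qquad \hat b=\sum_{2^k\le n^{1/(a+1)}}\frac1n\sum_{i=1}^nY_iZ_{ik}.$$
If $\|\hat S\|\le(1+\rho)/2$, let $\hat\gamma\in\mathcal H_s$ solve $\Pi(I+\hat S)\hat\gamma=\Pi\hat b$. Otherwise set $\hat\gamma=0$.

Let $\tilde\gamma$ be the first element of a fixed dense sequence in $L^2[0,s]$ with $\|\tilde\gamma-\hat\gamma\|\le1/n$. Let $\hat\sigma^2$ be the point of $[1,3]$ nearest to $n^{-1}\sum Y_i^2-\langle\hat b,\hat\gamma\rangle$. The estimators $\hat F$ and $\hat Q$ are obtained by inserting $\int_0^s\tilde\gamma X$ and $\hat\sigma$ into (3).

## 4. An Extremal Law

Let $s<1$. We first choose a predictor $\gamma$ with a singularity at $s$, and then build a covariance for which it solves (2).

For real $\nu$, the function $(1+i\omega)^\nu$ is the Fourier transform of a real distribution supported in $[0,\infty)$. For $\nu<0$ this distribution is $t_+^{-\nu-1}e^{-t}/\Gamma(-\nu)$, and the other cases follow by applying $1+d/dt$. Reflection gives $(1-i\omega)^\nu$, with support in $(-\infty,0]$. Multiplication by a smooth, compactly supported cutoff equal to one near zero changes these transforms by Schwartz functions.

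Put $\nu=(a-1-\theta)/2$ and $\varphi_0=(1-\theta)\pi/2$, so that $\sin\varphi_0=\rho$. After cutting off and translating to $s$, we obtain real distributions $\gamma$ and $r$, supported in $[s-\delta,s]$ and $[s,s+\delta]$ respectively, with
$$\gamma_j=e^{-i\omega_js}(1-i\omega_j)^{\nu-1}(3-i\omega_j),\qquad r_j=-\cos\varphi_0\,e^{-i\omega_js}(1+i\omega_j)^{\nu-a},$$
up to errors that decay faster than any power of $|j|$. In particular $r\in L^2$, and
$$m_j^{-a}|\gamma_j|^2\asymp|j|^{-1-\theta}\qquad(|j|\to\infty). \tag{5}$$
Convolution with mollifiers supported in $(-\delta,0)$ shows that $\gamma\in\mathcal H_s$.

For large positive $j$, let $\zeta_j=m_j^ar_j/\gamma_j$. Since $1\pm i\omega_j=m_je^{\pm i\arctan\omega_j}$,
$$\begin{aligned}\zeta_j&=-\cos\varphi_0\,e^{-i(1+\theta)\arctan\omega_j}\,\frac{1-i\omega_j}{3-i\omega_j}+O(j^{-2})\\&=\cos\varphi_0\exp\Big\{i\Big(\varphi_0-\frac{1-\theta}{\omega_j}\Big)\Big\}+O(j^{-2}).\end{aligned}$$
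It follows that, for all $j$ beyond some $J$,
$$|\zeta_j-1|^2=\rho^2-\frac{(1-\theta)\sin2\varphi_0}{\omega_j}+O(j^{-2})\le\rho^2.$$

For $j>J$, identify the real plane of sinusoids of frequency $j$ with $\mathbb C$ through $f\mapsto f_j$, and define
$$(Sf)_j=(\zeta_j-1)\frac{\gamma_j}{\bar\gamma_j}\,\bar f_j,\qquad\beta_j=\beta_{-j}=0.$$
On this plane $S$ is a reflection multiplied by $|\zeta_j-1|$. For $|j|\le J$, set $(Sf)_j=0$ and $\beta_j=\gamma_j-m_j^ar_j$.

Then (1) holds and $G(\gamma-\beta)=r$. Since $r$ vanishes on $(0,s)$, equation (2) follows. Finally, multiply $\beta,\gamma,r$ by a common positive constant so that $\|\beta\|_2\le1$. We call the resulting law $P^*$.

Under $P^*$ the eigenfunctions are phase-shifted cosines, and $Y$ depends on $X$ only through finitely many FPCs. Yet (5) gives $\|\Delta_k\gamma\|^2\asymp2^{-k\theta}$ for large $k$. No law in the class has a rougher predictor.

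**Proposition.** *Let $0<s<1$. For every law in $\mathcal P$ and every $k\ge0$, the solution of (2) satisfies $\|\Delta_k\gamma\|^2\le C2^{-k\theta}$.*

## 5. Asymptotic Properties

Let $R_n(s)$ be the minimax value over $\mathcal P$ of either risk in (4).

**Theorem 1.** *Let $a\ge2$, $0<\rho<1$ and $0<s<1$. If $\theta\ne\kappa$, then for all large $n$,*
$$c\,n^{-\min(\theta,\kappa)}\le R_n(s)\le C\,n^{-\min(\theta,\kappa)}.$$
*If $\theta=\kappa$, the same holds with the upper bound multiplied by $(\log n)^2$. The estimators of Section 3 attain the upper bounds. The lower bound $cn^{-\theta}$ already holds over the laws in $\mathcal P$ that share one known trigonometric polynomial $\beta$. In contrast, $R_n(1)\asymp n^{-\kappa}$ for every $\rho\in(0,1)$.*

The rate at $s=1$ is the classical one and is included for comparison. Hiding a final segment of the curve changes the exponent exactly when $\rho>\sin\{\pi/(2a+2)\}$. This threshold is $1/2$ for $a=2$ and about $0.22$ for $a=6$, so smoother curves tolerate less covariance uncertainty.

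Now let $\xi_1,\ldots,\xi_p$ be the first $p$ true FPCs of $X_{[0,s]}$. By an *invariant $p$-component estimator* we mean a function of the training responses and of the score vectors of the training curves and the new curve. It must be unchanged when one invertible linear map is applied to all these vectors.

The binary regression fit analyzed by Chen and Müller (2012) is of this kind, for any link, provided an invariant convention is used when the likelihood has no unique maximizer. Smoothing across $y$ preserves invariance. With the same proviso, linear quantile regression on the scores is another example.

**Theorem 2.** *Let $a\ge2$, $0<\rho<1$ and $0<s<1$. Under the single law $P^*$, for all large $n$, every deterministic $p\ge1$ and every invariant $p$-component estimator, both risks in (4) are at least $c\,n^{-\theta/(1+\theta)}$.*

Since $\theta/(1+\theta)<\min(\theta,1/2)$, these estimators miss the minimax rate by a power of $n$ for every $\rho\in(0,1)$. For $a=6$ the exponents are as follows.

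| $\rho$ | Minimax, complete curve | Minimax, incomplete curve | Invariant FPC estimators, at most |
|---|---|---|---|
| $1/2$ | $6/7$ | $2/3$ | $2/5$ |
| $\sqrt2/2$ | $6/7$ | $1/2$ | $1/3$ |
| $\sqrt3/2$ | $6/7$ | $1/3$ | $1/4$ |

## 6. Discussion

Stopping a curve at age $s$ makes the best predictor depend on high frequencies, even when the outcome depends only on low ones. The covariance controls the strength of this dependence. At worst, a squared norm of order $n^{-\theta}$ lies at frequencies of order $n$, where $n$ curves cannot resolve the covariance. Regression on $p$ components pays the full noise variance for each component, which leads to the lower bound $p^{-\theta}+p/n$. The estimator of Section 3 does better because its covariance errors are multiplied by the small high-frequency coefficients of $\gamma$.

These results do not conflict with the consistency theorem of Chen and Müller, which assumes a square integrable slope. They show how far a rate version of it can reach at an intermediate age, when the regression model is assumed for the complete curve. The minimax lower bound carries over to every larger model, including one with an unknown link or intercept function.

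The upper bound uses Gaussianity, complete noise-free training curves, and knowledge of $a$ and of a bound on $\rho$. Theorem 2 concerns true scores and deterministic truncation, as does the theorem of Chen and Müller. The law $P^*$ depends on $s$, and we make no claim about risks averaged over ages. The exact logarithmic factor at $\theta=\kappa$ remains open.

## Appendix: Auxiliary results and proofs

Spaces are complexified where convenient. For a positive even sequence $w$, write $\|f\|_w^2=\sum w_jm_j^{-a}|f_j|^2$. Call $w$ *admissible* if $\|Sf\|_w\le\rho\|f\|_w$ for all $f$.

**Lemma 1.** *Under (1), the weights $m_j^x$ with $|x|\le a$ are admissible. For each $N\ge1$, so is*
$$w_j=\Big(\frac{1+\omega_j^2}{1+\omega_j^2/N^2}\Big)^{\theta/2}. \tag{6}$$
*Moreover, $\|\Delta_kS\Delta_l\|\le C2^{-a|k-l|/2}$.*

*Proof.* The weight $m_j^a$ is admissible by (1). Positive linear combinations preserve admissibility. So do reciprocals, by symmetry of $S$ and duality. So do weighted geometric means, by the Stein–Weiss interpolation theorem (Bergh and Löfström, 1976, Section 5.4). This gives the first claim. The second follows from $w_j^{-2/\theta}=N^{-2}+(1-N^{-2})m_j^{-2}$ and $a\ge2$. The last follows from the weights $m_j^{\pm a}$. ∎

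We identify a sequence $q_j=q(\omega_j)$ with the corresponding Fourier multiplier. For operators depending on $N$, we write $U\equiv V$ if $\|U-V\|$ is bounded uniformly in $N$.

**Lemma 2.** *Let $\chi$ be multiplication by a fixed smooth real periodic function. If $|q_0|\le C$ and $|q_j-q_l|\le C|j-l|$ uniformly in $N$, then $q\chi\equiv\chi^*q$.*

*Proof.* In the orthonormal basis $m_j^{a/2}e^{i\omega_jt}$, the difference has entries
$$\chi_{j-l}\{q_j(m_l/m_j)^{a/2}-q_l(m_j/m_l)^{a/2}\}.$$
We have $|q_j|\le Cm_j$, $|m_l/m_j-1|\le m_{j-l}/m_j$ and $(m_l/m_j)^{\pm1}\le2m_{j-l}$. The factor in braces is therefore at most $C$ times a fixed power of $m_{j-l}$. The coefficients $\chi_j$ decay rapidly, so the absolute row and column sums are bounded, and Schur's test applies. ∎

The same test shows that $\chi$ itself is bounded on $\mathcal H$.

### Proof of the Proposition

We test (2) against $T\gamma$, where $T$ is a fractional derivative that preserves $\mathcal H_s$. For $N\ge1$ let
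$$h(\omega)=\Big(\frac{1-i\omega}{1-i\omega/N}\Big)^\theta=A(\omega)+iB(\omega),$$
with the principal branch. Then $|h|=w$ is the weight (6), and $1\le w\le\min\{N,(1+\omega^2)^{1/2}\}^\theta$.

Also $A=w\cos(\theta\varphi)$, where $\varphi=\arctan\omega-\arctan(\omega/N)$. We have $|\varphi|<\pi/2$ everywhere. For $|\omega|\ge N$ we have $|\varphi|\le\pi/4$ and $w\ge(N^2/2)^{\theta/2}$. Since $\rho=\cos(\theta\pi/2)$,
$$A-\rho w\ge cN^\theta I(|\omega|\ge N). \tag{7}$$

Logarithmic differentiation gives $|h'|\le2w(1+\omega^2)^{-1/2}\le2$. The symbols $B$, $AB/w$ and $B^2/w$ are Lipschitz functions of $h$, being homogeneous of degree one and smooth away from zero. Lemma 2 therefore applies to them.

*Step 1: construction of $T$.* Write $h=N^\theta\{1-(N-1)/(N-i\omega)\}^\theta$. The fraction equals $\int_0^\infty e^{i\omega u}(N-1)e^{-Nu}du$, the transform of a measure of mass less than one. The binomial series shows that $h(\omega)=\int e^{i\omega u}\mu(du)$ for a finite real signed measure $\mu$ on $[0,\infty)$.

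Fix a smooth real function $\psi$ supported in $(-\delta,\delta)$ with $\psi(0)=1$, and write $\psi(u)=\int e^{ixu}\check\psi(x)dx$. Put
$$\tilde h(\omega)=\int e^{i\omega u}\psi(u)\mu(du)=\int h(\omega+x)\check\psi(x)dx.$$
Then $|\tilde h-h|\le2\int|x\check\psi(x)|dx\le C$. The multiplier $\tilde h$ is a superposition of left shifts by at most $\delta$. Its complex conjugate is a superposition of right shifts by at most $\delta$.

Choose smooth real periodic functions $\chi,\tilde\chi$ with $\chi^2+\tilde\chi^2=1$, such that $\chi=-1$ on $[-\delta,\delta]$ and $\chi=1$ on $[s-\delta,s+\delta]$. Define the real operator
$$T=\tilde h\,\frac{1+\chi}2+\overline{\tilde h}\,\frac{1-\chi}2.$$
If $f\in L^2[0,s]$, then $(1+\chi)f$ is supported in $[\delta,s]$ and $(1-\chi)f$ in $[0,s-\delta]$. Hence $Tf\in L^2[0,s]$. For fixed $N$ the operator $T$ is bounded on $\mathcal H$, so it preserves $\mathcal H_s$.

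*Step 2: two operator estimates.* We have $T\equiv A+iB\chi$, so Lemma 2 gives
$$(T+T^*)/2\equiv A. \tag{8}$$
The operators $w^{-1}$ and $w^{-1}(A+iB\chi)$ are uniformly bounded. With $q=B^2/w$, it follows that
$$T^*w^{-1}T\equiv\frac{A^2}w+i\Big(\frac{AB}w\chi-\chi^*\frac{AB}w\Big)+\chi^*q\chi\equiv\frac{A^2}w+\chi^*q\chi.$$
By Lemma 2 again, $\chi^*q\chi+\tilde\chi^*q\tilde\chi\equiv q(\chi^2+\tilde\chi^2)=q$. The operator $\tilde\chi^*q\tilde\chi$ is nonnegative, and $A^2/w+q=w$. Therefore
$$\|Tf\|_{1/w}^2\le\|f\|_w^2+C\|f\|^2. \tag{9}$$

*Step 3: the energy inequality.* Since $T\gamma\in\mathcal H_s$, equation (2) gives
$$\langle\gamma,T\gamma\rangle=-\langle S\gamma,T\gamma\rangle+\langle K\beta,T\gamma\rangle.$$
By (8), the left side is at least $\langle\gamma,A\gamma\rangle-C$. By Lemma 1 and (9),
$$|\langle S\gamma,T\gamma\rangle|\le\frac\rho2\big(\|\gamma\|_w^2+\|T\gamma\|_{1/w}^2\big)\le\rho\|\gamma\|_w^2+C.$$
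Since $a\ge2$, $\|K\beta\|_2\le2$ and $|\tilde h(\omega_j)|\le Cm_j$, we also have
$$|\langle K\beta,T\gamma\rangle|\le\|K\beta\|_{m^2}\|T\gamma\|_{m^{-2}}\le C.$$
All terms are finite because $w$ is bounded. Thus $\langle\gamma,(A-\rho w)\gamma\rangle\le C$, and (7) yields
$$\sum_{|\omega_j|\ge N}m_j^{-a}|\gamma_j|^2\le CN^{-\theta}.$$
Take $N=2^k$ for $k\ge1$. The case $k=0$ follows from $\|\gamma\|\le C$. ∎

### Proof of the upper bounds in Theorem 1

We first control $\|\hat S\|$. The operator $E\hat S$ is the compression of $S$ to the bands with $2^k\le n2^{-L}$, less some blocks for which $a|k-l|>L$. Lemma 1 and Schur's test give $\|E\hat S\|\le\rho+C2^{-L/2}$.

We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). For $n$ independent copies of a centered Gaussian vector in dimension $D$, with covariance of norm at most 2, the sample second-moment matrix has operator norm error at most $C[\{(D+x)/n\}^{1/2}+(D+x)/n]$, with probability at least $1-2e^{-x}$.

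For each $k$ with $2^k\le n2^{-L}$, apply this to the bands $0,\ldots,k$, with $x=(n2^k)^{1/2}$. Every retained block whose larger index is $k$ then has error at most $C(2^k/n)^{1/4}$. There are at most $1+\log_2(n/2^k)$ such blocks. Summing over $k$,
$$\|\hat S-E\hat S\|\le C(1+L)2^{-L/4}$$
outside an event of probability at most $Ce^{-\sqrt n}\log n$. Choose $L$ so that these two bounds imply $\|\hat S\|\le(1+\rho)/2$.

Whenever this last inequality holds,
$$\Pi(I+\hat S)(\hat\gamma-\gamma)=\Pi\{\hat b-K\beta-(\hat S-S)\gamma\}.$$
Otherwise $\hat\gamma=0$. Consequently
$$E\|\hat\gamma-\gamma\|^2\le C\{E\|\hat b-K\beta\|^2+E\|(\hat S-S)\gamma\|^2+n^{-1}\}. \tag{10}$$
The variance of $\hat b$ is at most $Cn^{1/(a+1)-1}$. Its squared bias is at most $Cn^{-a/(a+1)}\|K\beta\|_2^2$. So the first term in (10) is $O(n^{-\kappa})$.

For the second term, let $e_{kl}=E\|\Delta_k(\hat S-S)\Delta_l\gamma\|^2$. If $(k,l)\in\mathcal A$, Gaussian fourth moments give $e_{kl}\le C(2^k/n)\|\Delta_l\gamma\|^2$, and here $2^k/n\le2^{-a|k-l|}$. If $(k,l)\notin\mathcal A$, Lemma 1 gives $e_{kl}\le C2^{-a|k-l|}\|\Delta_l\gamma\|^2$, and here $2^{-a|k-l|}\le2^{L+\max(k,l)}/n$. In both cases
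$$e_{kl}\le C\|\Delta_l\gamma\|^2\min\{2^{l+|k-l|}/n,\ 2^{-a|k-l|}\}.$$
Thus $\sum_ke_{kl}\le C\|\Delta_l\gamma\|^2\min\{1,(2^l/n)^\kappa\}$. Minkowski's inequality and the Proposition give
$$\{E\|(\hat S-S)\gamma\|^2\}^{1/2}\le C\sum_{l\ge0}2^{-l\theta/2}\min\{1,(2^l/n)^{\kappa/2}\}.$$
The sum is $O(n^{-\min(\theta,\kappa)/2})$, with an additional factor $\log n$ if $\theta=\kappa$. For $s=1$ we have $\gamma=\beta$, so $\theta$ may be replaced by $a$.

Finally, the truncation of $\hat\sigma^2$ to $[1,3]$ ensures that
$$|\hat\sigma-\sigma|\le C\Big\{\Big|\frac1n\sum Y_i^2-EY^2\Big|+\|\hat b-K\beta\|+\|\hat\gamma-\gamma\|\Big\}.$$
Both risks in (4) are at most $CE\{\|\tilde\gamma-\gamma\|^2+(\hat\sigma-\sigma)^2\}$, which completes the proof. ∎

### Proof of the lower bounds in Theorem 1

Let $\ell(x)=\min(1,x^2)$. Given any $\hat F$, put $\hat Q=\inf\{y\in\mathbb Q:\hat F(y)\ge\alpha\}$ and $D=\sup_y|\hat F-F|$. If $D\le\min(\alpha,1-\alpha)/2$, then $Q(\alpha-D)\le\hat Q\le Q(\alpha+D)$. Hence $\ell\{\hat Q-Q(\alpha)\}\le CD^2$ in all cases. For both risks it therefore suffices to bound $E\ell\{\hat Q-Q(\alpha)\}$ from below.

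**Lemma 3.** *Let $P_1,\ldots,P_M$, $M\ge16$, be laws of a pair $(W,Y)$ whose pairwise Kullback–Leibler divergences are at most $\min\{1/8,(\log M)/(4n)\}$. Let $Q_1,\ldots,Q_M$ be functions of $W$, and let $0<d\le1$. Suppose that under $P_v$ each difference $Q_v-Q_{v'}$, $v'\ne v$, is Gaussian with variance at least $d^2$. Then every estimator based on $n$ observations satisfies $\max_vE_v\ell\{\hat Q(W)-Q_v(W)\}\ge d^2/256$.*

*Proof.* For a function $q$, let $r_v(q)=E_v\ell\{q(W)-Q_v(W)\}$. The event $|Q_v-Q_{v'}|\ge d/2$ has $P_v$-probability at least $1/2$. By Pinsker's inequality, its mass under $\min(P_v,P_{v'})$ is at least $1/4$. On this event one of the two losses is at least $d^2/16$, so $r_v(q)+r_{v'}(q)\ge d^2/64$.

The test that minimizes $r_v(\hat Q)$ over $v$ can therefore err under $P_v$ only if $r_v(\hat Q)\ge d^2/128$. By Fano's inequality (Tsybakov, 2009, Chapter 2), its largest error probability is at least $1-(\frac14\log M+\log2)/\log M\ge1/2$. ∎

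**Lemma 4.** *The range of $\Delta_k$ contains a subspace $V_k$ of dimension at least $c2^k$ on which $\|\Pi v\|\ge c_1\|v\|$, where $c_1>0$ does not depend on $k$.*

*Proof.* Take a smooth real $\chi$ supported in $(0,s)$ with $\int\chi=1$. For $u=m_j^{a/2}e^{i\omega_jt}$ we have $\chi u\in\mathcal H_s$, $\langle u,\chi u\rangle=1$ and $\|\chi u\|\le C$. Hence $\|\Pi u\|\ge1/C$. The eigenvalues of $\Delta_k\Pi\Delta_k$ on the range of $\Delta_k$ thus lie in $[0,1]$ and have average at least $C^{-2}$. A fraction at least $C^{-2}/2$ of them are at least $C^{-2}/2$. Take the span of the corresponding real eigenvectors. ∎

The unit sphere in dimension $D$ contains at least $e^{cD}$ points at mutual distances at least $1/2$. We call such a set a packing. Below, $\eta>0$ is a sufficiently small constant.

*The bound $n^{-\kappa}$, for $0<s\le1$.* Choose $2^k\asymp n^{1/(a+1)}$. Take $S=0$ and $\beta_v=\eta2^{-ka/2}v$, with $v$ in a packing of $V_k$. These laws belong to $\mathcal P$. Their divergences are at most $2\eta^22^{-ka}$, while $\log M\ge c2^k$. The predictors $\gamma_v=\Pi\beta_v$ are separated by $c\eta2^{-ka/2}$. Lemma 3, with $W=X$, gives the bound.

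*The bound $n^{-\theta}$, for $0<s<1$.* Let $S,\beta,\gamma$ belong to $P^*$, and choose $k$ with $n\le2^k<2n$. The operator $S$ commutes with $\Delta_k$. For large $n$ we have $\Delta_k\beta=0$ and $d_k:=\|\Delta_k\gamma\|\asymp n^{-\theta/2}$.

Put $u=\Delta_k\gamma/d_k$ and $c_2=\rho2^{-a/2}$. For $v$ in a packing of $V_k\cap u^\perp$, keep $\beta$ fixed and define
$$S_v=S-\eta S\Delta_k+c_2\eta(v\otimes u+u\otimes v),\qquad K_v=I+S_v.$$
Within band $k$ the numbers $m_j$ differ by a factor of at most 2. The last term of $S_v$ therefore has $L^2$ operator norm at most $\eta\rho$. So $S_v$ has $L^2$ operator norm at most $(1-\eta)\rho+\eta\rho$ on this band, and it agrees with $S$ on the other bands. Thus (1) holds.

The laws differ only in the covariance of the independent block $\Delta_kX$, and $K_v\ge(1-\rho)I$. The formula for Gaussian divergences bounds them by $C\|S_v-S_{v'}\|_{\rm HS}^2\le C\eta^2$. Since $\log M\ge cn$, the divergence condition of Lemma 3 holds for small $\eta$.

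Let $\gamma_v$ solve (2) for $K_v$. From $\Pi K_v(\gamma_v-\gamma)=-\Pi(S_v-S)\Delta_k\gamma$ we obtain $\|\gamma_v-\gamma\|\le C\eta d_k$. Moreover,
$$\Pi K_{v'}(\gamma_v-\gamma_{v'})=\Pi(S_{v'}-S_v)\gamma_v,\qquad (S_{v'}-S_v)\gamma=c_2\eta d_k(v'-v),$$
and $\|S_{v'}-S_v\|=c_2\eta\|v'-v\|$. Lemma 4 now gives, for small $\eta$,
$$2\|\gamma_v-\gamma_{v'}\|\ge c_2\eta d_k(c_1-C\eta)\|v'-v\|\ge c\eta d_k.$$
Lemma 3 applies with $d\asymp n^{-\theta/2}$. ∎

### Proof of Theorem 2

Let $\lambda_p$ be the $p$th covariance eigenvalue of $X_{[0,s]}$ under $P^*$. Let $E_p$ be the projection onto the first $p$ eigenfunctions. It is orthogonal both in $L^2[0,s]$ and for $\langle\cdot,K\cdot\rangle$. It extends to $\mathcal H_s$, and $E_p\gamma\to\gamma$ there.

*Step 1: $\lambda_p\ge cp^{-a}$.* Take $p$ disjoint translates in $(0,s)$ of a fixed smooth bump rescaled to width $s/p$. Fix an integer $b\ge a/2$. Every $f$ in their span with $\|f\|_2=1$ satisfies $\sum m_j^{2b}|f_j|^2\le Cp^{2b}$. Jensen's inequality gives $\|f\|^2\ge cp^{-a}$, and the min–max principle proves the claim.

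*Step 2: approximation error.* Fix a smooth probability density $\psi$ supported in $(-\delta,0)$. Let $g$ be the convolution of $\gamma$ with $p\psi(p\,\cdot)$. Then $g\in L^2[0,s]$, and (5) gives
$$\|\gamma-g\|^2\le C\sum_{j\ne0}|j|^{-1-\theta}\min(1,j^2/p^2)\le Cp^{-\theta},\qquad \|g\|_2^2\le Cp^{a-\theta}.$$
By the two orthogonality properties and Step 1,
$$\|E_p\gamma\|_2\le\|g\|_2+C\lambda_p^{-1/2}\|\gamma-g\|\le Cp^{(a-\theta)/2}.$$
Choose $k$ with $Dp\le2^k<2Dp$, where $D$ is a large constant. Then
$$\|\Delta_kE_p\gamma\|\le C2^{-ka/2}p^{(a-\theta)/2}\le CD^{-(a-\theta)/2}2^{-k\theta/2}\le\tfrac12\|\Delta_k\gamma\|.$$
Hence $U=X(\gamma-E_p\gamma)$ has variance at least $cp^{-\theta}$.

The variable $U$ is centered Gaussian and is independent of the sample and of the first $p$ scores of the new curve. Write $Q(\alpha)=Q_p+U$, where $Q_p=X(E_p\gamma)+\sigma\Phi^{-1}(\alpha)$. Conditioning on $\hat Q-Q_p$ gives
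$$E\ell\{\hat Q-Q(\alpha)\}\ge\max\{cp^{-\theta},\ \tfrac12E\ell(\hat Q-Q_p)\}. \tag{11}$$

*Step 3: estimation error.* By (11) we may assume that $p$ exceeds a large constant. Let $W\sim N(0,I_p)$ be the standardized score vector, and write $X(E_p\gamma)=\mathbf b^\top W$. Then $|\mathbf b|\ge c$, because $E_p\gamma\to\gamma\ne0$. The residual $Y-\mathbf b^\top W$ is Gaussian, is independent of $W$, and has variance in $[1,3]$.

By invariance, $E\ell(\hat Q-Q_p)$ is unchanged if $\mathbf b$ is replaced by another vector of the same length, in both the regression model and the target. Take a unit vector $u$, put $d^2=\eta\min(1,p/n)$ for a small constant $\eta$, and consider
$$\mathbf b_v=(|\mathbf b|^2-d^2)^{1/2}u+dv,$$
with $v$ in a packing of $u^\perp$. The divergences are at most $2d^2$, and $\log M\ge cp$. Differences of the targets have variance at least $d^2/4$. Lemma 3 gives $E\ell(\hat Q-Q_p)\ge c\min(1,p/n)$.

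Together with (11), the risk is at least $c\max\{p^{-\theta},\min(1,p/n)\}\ge cn^{-\theta/(1+\theta)}$. The reduction preceding Lemma 3 preserves invariance, so the bound holds for both risks. ∎
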